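# A short proof of asymptotic normality for decompounding the stable $M/G/1$ workload

Claude

*Autonomous unpublished manuscript*

Hansen and Pitts (2006) estimate the stationary excess distribution $F_e$ of the service time from the workload of an initially empty $M/G/1$ queue, observed at integer times. They show that the estimator is asymptotically Gaussian in the supremum norm with weight $e^{-\tau x}$, provided that the traffic intensity $\rho$ is less than one, the service time has a finite second moment, and the Laplace–Stieltjes transform of $F_e$ at $\tau>0$ is less than $1/(2\rho)$. We give a short proof under the same assumptions. A resolvent identity replaces the differentiation of a convolution series, and Doob's inequality replaces the entropy-based central limit theorem for regenerative processes.

*Keywords:* decompounding; empirical processes; $M/G/1$ queue; regenerative processes; resolvent identity; symmetrization

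## 1. Introduction

Customers arrive at a single server in a Poisson process of rate $\lambda>0$. Their service times are independent copies of a variable $S\ge0$ with distribution function $F$ and mean $f_1\in(0,\infty)$, and are independent of the arrivals. Let $V_t$ be the workload at time $t$, taken right-continuous. We assume throughout that $V_0=0$ and $\rho=\lambda f_1<1$, and we put $q=1-\rho$.

Measures on $[0,\infty)$ are identified with their distribution functions, and we write

$$f\star C(x)=\int_{[0,x]}f(x-y)\,C(\mathrm dy),\qquad \tilde C(\tau)=\int_{[0,\infty)}e^{-\tau x}\,C(\mathrm dx),\qquad f^o=f-f(0).$$

The constant function $1$ is thus the unit for convolution. The law of $V_t$ converges in total variation to the Pollaczek–Khintchine distribution

$$G=q\sum_{k=0}^\infty\rho^kF_e^{\star k},\qquad\text{where } F_e(x)=\frac1{f_1}\int_0^x(1-F(y))\,\mathrm dy \tag{1}$$

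(Asmussen 2003: Corollary X.3.3 and Theorem X.5.2). In particular, $G(0)=q$ and $G$ is continuous on $[0,\infty)$.

From the observations $V_1,\dots,V_n$, form

$$G_n(x)=\frac1n\sum_{i=1}^n1(V_i\le x),\qquad \mathbb G_n=\sqrt n\,(G_n-G),\qquad q_n=G_n(0),\qquad\hat\rho_n=1-q_n.$$

By inverting (1), Hansen and Pitts (2006) arrive at the estimator

$$F_{n,e}=\sum_{k=1}^\infty(-1)^{k+1}\pi_k(\hat\rho_n)(G_n^o)^{\star k},\qquad \pi_k(r)=\frac1{r(1-r)^k}. \tag{2}$$

Their main result, Theorem 2 below, is a functional central limit theorem for $F_{n,e}$. They obtain the convergence of $\mathbb G_n$ from the uniform central limit theorem for regenerative processes of Tsai (1998); see also Levental (1988). They then differentiate the series (2), adapting the analysis of Poisson decompounding by Buchmann and Grübel (2003), and finish with a Skorohod representation.

We know of no other proof of this theorem. Bøgsted and Pitts (2010) treat more general random sums, and den Boer and Mandjes (2017) study estimators based on Laplace inversion, both for independent observations. Ravner (2023) estimates $F$ from the workload at Poisson times. Jacobovic and Kobzantsev (2026) use equally spaced times and obtain a pointwise risk bound for a different estimator of a smooth $F$, without assuming stability.

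The present proof rests on two observations. First, $F_{n,e}$ is an affine function of the convolution inverse of $G_n$. Its error therefore has an exact expansion with one quadratic remainder. Secondly, to bound the oscillations of $\mathbb G_n$, a whole regeneration cycle may be replaced by one randomly chosen observation, weighted by the cycle length. After symmetrization and sorting, only partial sums of independent variables remain.

The individual devices are known, and the contribution is their combination. Convolution Banach algebras are used for plug-in estimation by Grübel and Pitts (1993), and the weighted spaces and inequality (9) come from Buchmann and Grübel (2003). Controlling a bilinear remainder by step functions is familiar from Gill (1989). Symmetrizing and sorting is a classical treatment of weighted empirical processes; see Marcus and Zinn (1984). Random signs are attached to regeneration cycles by, for example, Bertail and Portier (2019). Choosing one observation per cycle is a form of the usual representation of monotone functions as mixtures of indicators. Our bound on the cycle length follows Hansen and Pitts.

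Section 2 fixes the framework and introduces the cycles. The two limit theorems are stated in Section 3, and all proofs are in Section 4. Section 5 compares the argument with the original one.

## 2. Preliminaries

### 2.1. Spaces and measurability

Let $D$ be the space of càdlàg functions on $[0,\infty)$ with a finite limit at infinity, under the supremum norm $\|\cdot\|_\infty$. For $\tau>0$, let $D_\tau$ consist of those $f$ for which $x\mapsto e^{-\tau x}f(x)$ lies in $D$, with norm $\|f\|_{\infty,\tau}=\sup_xe^{-\tau x}|f(x)|$. Note that $\|f\|_{\infty,\tau}\le\|f\|_\infty$.

We write $X_n\to_{\mathcal D}X$ if $X$ is a tight Borel random element and $\mathrm E^*\phi(X_n)\to\mathrm E\phi(X)$ for every bounded continuous $\phi$, where $\mathrm E^*$ is outer expectation. The portmanteau theorem, the continuous mapping theorem and Slutsky's lemma hold for this notion (van der Vaart 1998: Chapter 18). Both norms are suprema over the rationals, so our processes are measurable for the open-ball σ-fields. Convergence in the above sense therefore implies convergence in the open-ball sense used by Hansen and Pitts.

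We use the standard criterion for weak convergence (van der Vaart 1998: Theorem 18.14). It is stated there for the space of bounded functions, of which $D$ is a closed subspace.

**(W)** *Let $X_n$ be processes with paths in $D$ whose finite-dimensional distributions converge. Suppose that for each $\eta>0$ there is a finite partition of $[0,\infty)$ such that, for all large $n$, the largest oscillation of $X_n$ on a cell exceeds $\eta$ with outer probability at most $\eta$. Then $X_n$ converges in distribution in $D$.*

Our partitions are given by the quantiles of $G$. For $m\ge1$, choose $0=t_0<t_1<\dots<t_m=\infty$ with $G(t_k)=q+k\rho/m$, and set

$$\Pi_mf(t)=f(t_{k-1})\quad\text{for }t\in[t_{k-1},t_k),\qquad w_m(f)=\|f-\Pi_mf\|_\infty.$$

Then $w_m$ is a seminorm, $w_m(f)\le2\|f\|_\infty$ and $w_m(G)\le1/m$. The oscillation of $f$ on each cell is at most $2w_m(f)$.

### 2.2. Regenerative structure

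Besides (1), we need two textbook facts about the queue. The workload is a time-homogeneous Markov process. The successive idle and busy periods $I_0,B_1,I_1,B_2,\dots$ are independent, the $I_j$ are exponential with rate $\lambda$, and the $B_j$ are identically distributed with $\mathrm EB_1^2=\mathrm ES^2/(1-\rho)^3$ (Kleinrock 1975: Section 5.8).

Let $0=N_0<N_1<\cdots$ be the integers $i$ with $V_i=0$. The $j$th *cycle* is $(V_i:N_{j-1}<i\le N_j)$, and its length is $L_j=N_j-N_{j-1}$. Put

$$U_j(t)=\sum_{N_{j-1}<i\le N_j}1(V_i\le t),\qquad \xi_j=U_j-L_jG,\qquad M_k=\sum_{j=1}^k\xi_j,$$

so that $\|\xi_j\|_\infty\le L_j$. Let $\mu=\mathrm EL_1$ and $K_n=\min\{k:N_k\ge n\}$. Then $K_n$ is a stopping time for the sequence of cycles, and $K_n\le n$.

**Proposition 1.** *Suppose that $\mathrm ES^2<\infty$. Then the cycles are independent and identically distributed, $\mathrm EL_1^2<\infty$, and $\mathrm E\xi_1(t)=0$ for all $t\ge0$. Moreover, almost surely,*

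$$K_n/n\to1/\mu\qquad\text{and}\qquad\|\mathbb G_n-n^{-1/2}M_{K_n}\|_\infty\to0. \tag{3}$$

## 3. Estimation of the stationary excess distribution

The first theorem is Theorem 1 of Hansen and Pitts (2006), together with the approximation property by which we prove it. That property will also control the remainder in the second theorem.

**Theorem 1.** *If $\rho<1$ and $\mathrm ES^2<\infty$, then*

$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathrm P(w_m(\mathbb G_n)>\eta)=0\qquad\text{for every }\eta>0, \tag{4}$$

*and $\mathbb G_n\to_{\mathcal D}Z$ in $D$, where $Z$ is centred Gaussian with $\mathrm EZ(s)Z(t)=\mu^{-1}\operatorname{cov}(\xi_1(s),\xi_1(t))$.*

Hansen and Pitts count the zero at the start of a cycle rather than the one at its end. This gives the same $U_j$, and hence the same $Z$.

**Theorem 2** (Hansen and Pitts 2006). *Let $\rho<1$ and $\mathrm ES^2<\infty$, and let $\tau>0$ satisfy $\tilde F_e(\tau)<1/(2\rho)$. With probability tending to one, $0<\hat\rho_n<1$ and the series (2) converges in $D_\tau$. Setting $F_{n,e}=0$ otherwise, we have*

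$$\sqrt n\,(F_{n,e}-F_e)\to_{\mathcal D}A=-Z(0)\Gamma+Z^o\star H\qquad\text{in }(D_\tau,\|\cdot\|_{\infty,\tau}),$$

*where*

$$\Gamma=\sum_{k=1}^\infty(-1)^{k+1}\pi_k'(\rho)(G^o)^{\star k},\qquad H=\sum_{k=1}^\infty(-1)^{k+1}k\pi_k(\rho)(G^o)^{\star(k-1)}.$$

*The process $A$ is centred Gaussian.*

The value assigned to $F_{n,e}$ on the exceptional event does not affect the limit.

## 4. Proofs

### 4.1. Proof of Proposition 1

Let $\sigma=\min\{j\ge1:I_j>1\}$. The idle period of length $I_\sigma$ contains a positive integer within one time unit of its start, so

$$N_1\le I_0+\sum_{j=1}^\sigma(B_j+1).$$

Since $\sigma$ is geometric and independent of the $B_j$, the sum has second moment at most $\mathrm E\sigma^2\,\mathrm E(B_1+1)^2<\infty$. Thus $\mathrm EL_1^2<\infty$. By the strong Markov property of the chain $(V_i)$, the cycles are independent and identically distributed, and the strong law gives $K_n/n\to1/\mu$.

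The sums $M_{K_n}$ and $\sqrt n\,\mathbb G_n$ differ by $N_{K_n}-n$ terms, each bounded by one. This number is at most $\max_{j\le n}L_j$, which is almost surely $o(\sqrt n)$ by the Borel–Cantelli lemma. This proves (3).

By (3) and the strong law, $G_n(t)-G(t)\to\mathrm E\xi_1(t)/\mu$ almost surely. The left-hand side is bounded, and its mean tends to zero because $\mathrm P(V_i\le t)\to G(t)$. Hence $\mathrm E\xi_1(t)=0$. □

### 4.2. Proof of Theorem 1

*Finite-dimensional distributions.* Put $k_n=\lfloor n/\mu\rfloor$. The event $\{j\le K_n\}$ is determined by the first $j-1$ cycles, so the variables $\{1(j\le K_n)-1(j\le k_n)\}\xi_j(t)$ are orthogonal. Therefore

$$\mathrm E\big(M_{K_n}(t)-M_{k_n}(t)\big)^2=\mathrm E\xi_1(t)^2\;\mathrm E|K_n-k_n|=o(n),$$

by (3) and bounded convergence. The multivariate central limit theorem for $M_{k_n}$, with (3), now gives the stated finite-dimensional limits. By (W), it remains to prove (4).

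*Reduction to one observation per cycle.* Write $c=\mathrm EL_1^2$. By Jensen's inequality, $(w_m(M_k))_{k\ge0}$ is a submartingale. Let $\varepsilon_j$ be independent fair signs, independent of the queue. Then

$$\mathrm Ew_m(M_{K_n})\le\mathrm Ew_m(M_n)\le2\,\mathrm Ew_m\Big(\sum_{j=1}^n\varepsilon_j\xi_j\Big)\le2\,\mathrm Ew_m\Big(\sum_{j=1}^n\varepsilon_jU_j\Big)+\frac{2\sqrt{cn}}m. \tag{5}$$

The first inequality is optional stopping at $K_n\le n$. The second is the usual symmetrization: subtract independent copies $\xi_j'$ using Jensen's inequality, and note that $\xi_j-\xi_j'$ is symmetric. The third uses $w_m(G)\le1/m$ and $\mathrm E(\sum_j\varepsilon_jL_j)^2=cn$.

Choose $Y_j$ uniformly from the $L_j$ observations in cycle $j$, independently for different $j$ and independently of the signs. Given the cycles and the signs, $L_j1(Y_j\le t)$ has mean $U_j(t)$. With $J_k=(t_{k-1},t_k)$, Jensen's inequality gives

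$$\mathrm Ew_m\Big(\sum_{j=1}^n\varepsilon_jU_j\Big)\le\mathrm E\max_{1\le k\le m}W_k,\qquad W_k=\sup_{t\in J_k}\Big|\sum_{j=1}^n\varepsilon_jL_j1(t_{k-1}<Y_j\le t)\Big|. \tag{6}$$

*Sorting.* Condition on all the pairs $(L_j,Y_j)$, and write $\mathrm E_\varepsilon$ for expectation over the signs. List the indices with $Y_j\in J_k$ in increasing order of $Y_j$, breaking ties by index. Every sum in $W_k$ is then a partial sum of the independent centred variables $\varepsilon_jL_j$, taken in this order. Doob's $L^4$ inequality and the elementary bound $\mathrm E(\sum a_j\varepsilon_j)^4\le3(\sum a_j^2)^2$ yield

$$\mathrm E_\varepsilon W_k^4\le3(4/3)^4n^2\nu_{n,k}^2\le16n^2\nu_{n,k}^2,\qquad\text{where }\nu_{n,k}=\frac1n\sum_{j=1}^nL_j^21(Y_j\in J_k).$$

Since $\max_kW_k\le(\sum_kW_k^4)^{1/4}$, it follows that

$$n^{-1/2}\,\mathrm E\max_kW_k\le2\,\mathrm E\Big(\sum_k\nu_{n,k}^2\Big)^{1/4}\longrightarrow2\Big(\sum_k\nu_k^2\Big)^{1/4},\qquad\nu_k=\mathrm E[L_1^21(Y_1\in J_k)]. \tag{7}$$

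The limit holds by the strong law and uniform integrability: the variable under the second expectation has square at most $\sum_k\nu_{n,k}$, and hence second moment at most $c$.

Finally, $\mathrm EU_1=\mu G$ gives $\mathrm E[L_11(Y_1\in J_k)]\le\mu/m$. Splitting according to whether $L_1\le\sqrt m$, we obtain

$$\max_k\nu_k\le\delta_m:=\mu/\sqrt m+\mathrm E[L_1^21(L_1>\sqrt m)],$$

and $\delta_m\to0$. As $\sum_k\nu_k\le c$, (5)–(7) give

$$\limsup_{n\to\infty}\mathrm Ew_m(n^{-1/2}M_{K_n})\le4(c\delta_m)^{1/4}+2\sqrt c/m. \tag{8}$$

The right-hand side tends to zero as $m\to\infty$, so Markov's inequality and (3) prove (4). □

### 4.3. Proof of Theorem 2

Consider the distribution functions $C$ for which $e^{-\tau x}C(\mathrm dx)$ is a finite signed measure on $[0,\infty)$, and let $|C|_\tau$ be the total variation of that measure. Exponential weighting preserves convolution, so these functions form a commutative Banach algebra with unit $1$. For $f\in D_\tau$, dominated convergence shows that $f\star C\in D_\tau$, and writing $e^{-\tau x}=e^{-\tau(x-y)}e^{-\tau y}$ gives

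$$\|f\star C\|_{\infty,\tau}\le\|f\|_{\infty,\tau}\,|C|_\tau. \tag{9}$$

Taking $f=1$ shows that convergence in the algebra implies convergence in $D_\tau$.

*The two inverses.* By (1), $G$ has the inverse

$$R=(1-\rho F_e)/q.$$

Also, with $a=\rho\tilde F_e(\tau)<1/2$, we have $|G^o|_\tau=qa/(1-a)<q$.

Put $\Delta_n=G_n-G$. By Theorem 1, $\|\Delta_n\|_\infty\to0$ in probability. Hence $q_n\to q$ and

$$|G_n^o|_\tau=\tau\int_0^\infty e^{-\tau x}G_n(x)\,\mathrm dx-q_n\to|G^o|_\tau$$

in probability. The event $\{|G_n^o|_\tau<q_n<1\}$ therefore has probability tending to one, and we work on it from now on. There $G_n=q_n+G_n^o$ is inverted by a geometric series. Comparing that series with (2) shows that (2) converges and that the inverse is

$$R_n=\frac1{q_n}\sum_{k=0}^\infty\Big(-\frac{G_n^o}{q_n}\Big)^{\star k}=\frac{1-\hat\rho_nF_{n,e}}{q_n},\qquad|R_n|_\tau\le\frac1{q_n-|G_n^o|_\tau}=O_{\mathrm P}(1). \tag{10}$$

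*An exact expansion.* Since $\Delta_n(0)=q_n-q=\rho-\hat\rho_n$, the formulae for $R$ and $R_n$ give

$$\hat\rho_n(F_{n,e}-F_e)=\Delta_n(0)(F_e-R)+q_n(R-R_n).$$

Apply the resolvent identity $R-R_n=\Delta_n\star R\star R_n$ twice and multiply by $\sqrt n$:

$$\hat\rho_n\sqrt n\,(F_{n,e}-F_e)=\mathbb G_n(0)(F_e-R)+q_n\,\mathbb G_n\star R^{\star2}-q_n\,(\mathbb G_n\star\Delta_n)\star R^{\star2}\star R_n. \tag{11}$$

*The remainder.* By commutativity,

$$\mathbb G_n\star\Delta_n=(\mathbb G_n-\Pi_m\mathbb G_n)\star\Delta_n+\Delta_n\star\Pi_m\mathbb G_n.$$

The measure $\Delta_n$ has total variation at most $2$. The measure $\Pi_m\mathbb G_n$ consists of at most $m$ atoms, including the one at zero, each of absolute mass at most $2\|\mathbb G_n\|_\infty$. Thus

$$\|\mathbb G_n\star\Delta_n\|_\infty\le2w_m(\mathbb G_n)+2mn^{-1/2}\|\mathbb G_n\|_\infty^2.$$

Letting $n\to\infty$ and then $m\to\infty$, we see from Theorem 1 that $\|\mathbb G_n\star\Delta_n\|_\infty\to0$ in probability. By (9) and (10), the last term of (11) tends to zero in probability in $D_\tau$.

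By (9), the linear map $f\mapsto f\star R^{\star2}$ is bounded from $D$ to $D_\tau$. The continuous mapping theorem and Slutsky's lemma, applied to (11), now give

$$\sqrt n\,(F_{n,e}-F_e)\to_{\mathcal D}\Lambda Z,\qquad\text{where }\Lambda f=\frac1\rho\big\{f(0)(F_e-R)+q\,f\star R^{\star2}\big\}. \tag{12}$$

By (4) and the portmanteau theorem, $\Pi_mZ\to Z$ in probability. Hence $\Lambda Z$ is the limit in probability of the centred Gaussian processes $\Lambda\Pi_mZ$, and is itself centred Gaussian.

*Identification of the limit.* Put $u=G^o/q$. Then $|u|_\tau<1$, so the series for $\Gamma$ and $H$ converge absolutely in the algebra. The inverse of $1+u$ is $qR$, and therefore

$$\sum_{k\ge1}(-1)^{k+1}u^{\star k}=1-qR=\rho F_e,\qquad\sum_{k\ge1}k(-u)^{\star(k-1)}=q^2R^{\star2}.$$

The second identity says that $H=(q/\rho)R^{\star2}$. The first, together with $\pi_k'(\rho)=(k/q-1/\rho)\pi_k(\rho)$, gives

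$$\Gamma=\frac{G^o\star H}q-\frac{F_e}\rho=\frac{R-F_e}\rho-H.$$

Since $Z^o\star H=Z\star H-Z(0)H$, we conclude that

$$-Z(0)\Gamma+Z^o\star H=Z(0)\frac{F_e-R}\rho+Z\star H=\Lambda Z.\qquad\square$$

## 5. Discussion

The estimator, hypotheses, norm and limit in Theorem 2 are those of Hansen and Pitts (2006). The proof is simpler in two places.

On the analytic side, the original argument identifies the inverse through Laplace transforms and then proves a separate differentiability result. That result needs termwise bounds on differences of convolution powers and on two derivatives of $\pi_k$, and its part concerning the perturbation of $G$ is referred to the proof of Proposition 8 of Buchmann and Grübel (2003). Path regularity of $Z$ and a Skorohod representation then transfer it to the estimator. Here all of this is replaced by the identity (11) and one bound on its remainder. The identity also gives the limit in the series-free form (12).

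On the probabilistic side, Section 4.2 proves the tightness that the original takes from Tsai (1998). It needs no entropy bounds or chaining, and optional stopping disposes of the random number of cycles. The argument does use the ordering of the real line, so it does not recover the theorems of Levental and Tsai for general classes of functions.

Each of the two hypotheses beyond stability has a single role. The second moment of $S$ makes the cycle length square integrable. The bound on $\tilde F_e(\tau)$ gives $|G^o|_\tau<q$, which makes the series converge and keeps $R_n$ bounded in probability.
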